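# Shortlists and Exponential Rates in Universal Agnostic Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanneke and Moran (2026) showed that no algorithm agnostically learns an infinite concept class at an exponential universal rate. We ask how many algorithms it takes, if only one of them must succeed on each distribution. When this number is finite, it equals the Cantor–Bendixson height of the closure of the class. It is also the length of the shortest list of classifiers whose best entry converges exponentially fast. Lists of distribution-dependent bounded length suffice exactly when the class has no infinite Littlestone tree. For classes with optimal rate $o(n^{-1/2})$, lists of fixed length do not help, while lists of length $L(n)=o(n)$ give the rate $n^{-1/2}L(n)^{-\Theta(1)}$.

## 1 Introduction

The classical theory of agnostic classification judges an algorithm by its worst distribution at each sample size. It finds the rate $n^{-1/2}$ for every nontrivial class of finite VC dimension. The *universal* theory instead fixes the distribution and follows the learning curve as $n$ grows. In the realizable case, Bousquet, Hanneke, Moran, van Handel, and Yehudayoff (2021) showed that exponential curves are attainable exactly for classes with no infinite Littlestone tree.

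Hanneke and Moran (2026) settled the agnostic case, where the optimal rates are $e^{-n}$, $e^{-o(n)}$, $o(n^{-1/2})$, and arbitrarily slow. Only finite classes keep the exponential rate. An infinite class with no infinite Littlestone tree can be learned at rate $e^{-\psi(n)}$ for any prescribed $\psi(n)=o(n)$, but not at rate $e^{-n}$.

This obstruction depends on the learner having to name a single classifier. Consider thresholds $\mathbb 1_{[a,\infty)}$ on $\mathbb N$ and two algorithms: empirical risk minimization (ERM), and the rule that always predicts $0$. If no threshold beats the constant $0$, the second algorithm has no excess error. Otherwise only finitely many thresholds are competitive, and ERM converges exponentially fast. So one of the two is exponential on every distribution, although no single algorithm is.

This suggests our question: *how many algorithms does a class need for exponential rates?* A related relaxation lets one algorithm return a *shortlist* of classifiers, judged by its best entry.

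We show that the two relaxations have the same answer. Close the class under pointwise limits and repeatedly delete its isolated points. Then $k$ algorithms, or lists of length $k$, suffice if and only if nothing remains after $k$ rounds. The near-exponential category thus splits into an infinite hierarchy. We also determine what lists can achieve in the two slower categories.

**Background:** The closest work is that of Hanneke and Moran (2026), whose classification is the case $k=1$ of Theorem 2 below. Hanneke and Xu (2025) showed that ERM is universally exponential only for finite classes, and identified a gap above the optimal error as the condition behind such rates. Høgsgaard, Rebeschini, and Wegel (2026) give related impossibility results for regression. All of these concern a single output.

Teams of learners come from inductive inference (Smith, 1982), and part (d) of Theorem 1 parallels the equivalence of teams and randomization there (Pitt, 1989). Cantor–Bendixson derivatives have been used to study noiseless identification in the limit (Apsītis, 1994; Luo and Schulte, 2006). They also underlie Morley rank in model theory, where the Littlestone dimension appears as another rank (Chase and Freitag, 2019).

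Lists of candidates are standard in coding theory (Forney, 1968) and robust estimation (Charikar, Steinhardt, and Valiant, 2017). They differ from the lists of *labels* in multiclass list learning. To our knowledge, their effect on universal rates has not been studied.

**Technical contributions and challenges:** The upper bound rests on a structural fact. The class itself may have no gap above its optimal error, but the last derivative that contains an optimal classifier always has one. The learner does not know which derivative this is, and the derivatives may form a transfinite sequence. We give a doubling rule that selects a few of them and includes the right one with exponential confidence.

The lower bound shows that exponential confidence persists under small changes of the distribution. A classifier listed with such confidence under one distribution must still be listed under nearby ones. Moving from a limit point to a nearby concept therefore forces one more entry onto the list.

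## 2 Summary of the Main Results

We use the measurability conventions of Hanneke and Moran (2026). The space $\mathcal X$ is Polish. A concept class is a nonempty set $\mathcal H=\{h(\theta,\cdot):\theta\in\Theta\}$, with $\Theta$ Polish and $h:\Theta\times\mathcal X\to\{0,1\}$ Borel. For a distribution $P$ on $\mathcal X\times\{0,1\}$, let $\mathrm{er}_P(h)=P(h(X)\ne Y)$.

A **shortlist learner** maps $n$ i.i.d. examples to a nonempty finite list $\Lambda_n$ of classifiers, not necessarily in $\mathcal H$. Its length and predictions must be universally measurable. Its learning curve is
$$\mathcal E_n(P)=\mathbf E\Big[\min_{h\in\Lambda_n}\mathrm{er}_P(h)\Big]-\inf_{h\in\mathcal H}\mathrm{er}_P(h).$$

- An **$L$-shortlist learner** always has $|\Lambda_n|\le L(n)$. An ordinary learning algorithm has $L=1$.
- A learner is **exponential at $P$** if $\mathcal E_n(P)\le Ce^{-cn}$ for all $n$, where $C,c>0$ may depend on $P$.
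- A function $R$ is a **lower bound for $L$-shortlists** if every $L$-shortlist learner has some $P$ with $\mathcal E_n(P)\ge R(n)$ for infinitely many $n$.

The height $\mathrm{ht}(\mathcal H)$ and the trees below are defined in Section 3. The height is a countable ordinal if $\mathcal H$ has no infinite Littlestone tree, and is $\infty$ otherwise.

**Theorem 1.** *For every class $\mathcal H$ and integer $k\ge1$, the following are equivalent.*

- *(a) $\mathrm{ht}(\mathcal H)\le k$.*
- *(b) There are $k$ learning algorithms such that, at every $P$, at least one is exponential.*
- *(c) Some $k$-shortlist learner is exponential at every $P$.*
- *(d) There is a learning algorithm with a random seed, drawn once, such that at every $P$ it is exponential with probability greater than $1/(k+1)$ over the seed.*

This leads to a classification of optimal rates for each fixed list length.

**Theorem 2.** *Let $|\mathcal H|>k$. Exactly one of the following holds for $k$-shortlist learners.*

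- *$\mathrm{ht}(\mathcal H)\le k$, and the optimal rate is $e^{-n}$: some learner is exponential at every $P$, and $e^{-cn}$ is a lower bound for some $c$.*
- *$k<\mathrm{ht}(\mathcal H)\ne\infty$, and the optimal rate is $e^{-o(n)}$: each rate $e^{-\psi(n)}$ with $\psi(n)=o(n)$ is attainable, but no learner is exponential at every $P$.*
- *$\mathcal H$ has an infinite Littlestone tree but no infinite VCL tree, and the optimal rate is $o(n^{-1/2})$: it is attainable, and every $R(n)=o(n^{-1/2})$ is a lower bound.*
- *$\mathcal H$ has an infinite VCL tree, and every $R(n)\to0$ is a lower bound.*

Constants in the universal theory may depend on $P$, so it is natural to let the list length depend on $P$ too. The classes with exponential rates are then the same as in the realizable case.

**Theorem 3.** *Suppose $\mathcal H$ has no infinite Littlestone tree. For any $L(n)\to\infty$ and $\psi(n)=o(n)$, there is an $L$-shortlist learner such that every $P$ has constants $\gamma_P\in(0,1]$ and $C$ with:*

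1. *$\mathcal E_n(P)\le Ce^{-\gamma_P^2n/50}$;*
2. *$\limsup_n\mathbf E|\Lambda_n|\le3+\log_2(1/\gamma_P)$;*
3. *the first entry of the list alone has expected excess error at most $Ce^{-\psi(n)}$.*

*Conversely, if $\mathcal H$ has an infinite Littlestone tree, any shortlist learner that is exponential at every $P$ has $\limsup_n\mathbf E|\Lambda_n|=\infty$ for some $P$.*

The third property recovers the near-exponential upper bound of Hanneke and Moran by a different algorithm, which uses no majority votes or Bayes-consistent subroutine.

**Corollary 4.** *The smallest family of learning algorithms containing, for every $P$, one that is exponential at $P$ has cardinality $\mathrm{ht}(\mathcal H)$ if the height is finite, $\aleph_0$ if it is an infinite ordinal, and $2^{\aleph_0}$ if it is $\infty$.*

In the super-root category, lists give a polynomial trade-off instead.

**Theorem 5.** *Let $L:\mathbb N\to\mathbb N$ satisfy $L(n)=o(n)$.*

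- *(a) If $\mathcal H$ shatters $d$ infinite Littlestone trees independently, every $R(n)=o(n^{-1/2}L(n)^{-1/(2d)})$ is a lower bound for $L$-shortlists.*
- *(b) If $\mathcal H$ has an infinite VCL tree, every $R(n)\to0$ is a lower bound for $L$-shortlists.*
- *(c) If $\mathcal H$ has no infinite VCL tree, some $L$-shortlist learner has $\mathcal E_n(P)\le Cn^{-1/2}L(n)^{-c}$ for every $P$, with $C,c>0$ depending on $P$.*
- *(d) If $\mathcal H$ induces $O(m^d)$ labelings on any $m$ points, with $d\ge1$, the rate $n^{-1/2}L(n)^{-1/(2d)}\ln(eL(n))$ is attainable.*

For halfspaces in $\mathbb R^d$, both (a) and (d) apply, since halfspaces induce independent thresholds on $d$ suitably placed parallel lines. The exponent $1/(2d)$ is therefore optimal for them.

## 3 Additional Definitions and Notation

Write $\hat{\mathrm{er}}_n$ for the empirical error and $\mathcal H(x_{\le m})$ for the set of labelings that $\mathcal H$ induces on $x_1,\dots,x_m$. For a finite labeled sequence $S$, let $[S]$ be the set of all functions consistent with $S$. Two labeled sequences are *contradictory* if they give some point different labels.

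**Definition 6** (Bousquet et al., 2021). An infinite **Littlestone tree** is a complete binary tree whose nodes carry points of $\mathcal X$, with one outgoing edge for each label. In an infinite **VCL tree**, each node at depth $j\ge0$ carries $j+1$ points and has one outgoing edge for each labeling of them. The class $\mathcal H$ *has*, or *shatters*, the tree if each finite path from the root is consistent with some $h\in\mathcal H$.

We say that $d$ trees are shattered **independently** if any choice of one finite path in each is consistent with a single $h\in\mathcal H$. The points along a branch of a shattered tree are necessarily distinct. An infinite VCL tree yields an infinite Littlestone tree.

**Definition 7.** Let $K_0$ be the closure of $\mathcal H$ in the compact product space $\{0,1\}^{\mathcal X}$. Let $K_{\alpha+1}$ be the set of non-isolated points of $K_\alpha$, and let $K_\lambda=\bigcap_{\alpha<\lambda}K_\alpha$ for limit ordinals $\lambda$. The **height** $\mathrm{ht}(\mathcal H)$ is the least $\alpha$ with $K_\alpha=\emptyset$, or $\infty$ if there is none.

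By compactness, a height other than $\infty$ is a successor ordinal. Here are some examples.

- Height $1$ means that $\mathcal H$ is finite.
- Thresholds on $\mathbb N$ have height $2$, although their Littlestone dimension is infinite.
- Subsets of size at most $d$ of an infinite domain have height $d+1$, since $K_j$ consists of the sets of size at most $d-j$. So every level of the hierarchy occurs.
- Monotone functions on $\mathbb N^2$ have no infinite Littlestone tree (Bousquet et al., 2021), but their height is infinite. A function vanishing on exactly $j\ge1$ rows is a limit of functions vanishing on exactly $j-1$ rows, and so lies in $K_j$.

## 4 Fixed Lists Are Not Faster Than Exponential

We begin with the simplest part of Theorem 2.

**Proposition 8.** *If $|\mathcal H|>k$, then $e^{-cn}$ is a lower bound for $k$-shortlists, for some $c>0$.*

*Proof.* Take $h_0,\dots,h_k\in\mathcal H$ that are distinct on a finite set $F$. Under $P_i$, let $X$ be uniform on $F$ and let $Y=h_i(X)$ with probability $3/4$. Then $h_i$ is Bayes optimal, and any classifier that differs from it on $F$ has excess error at least $1/(2|F|)$.

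Fix a sample in $(F\times\{0,1\})^n$. The resulting list has no entry matching $h_i$ on $F$, for some $i$. The sample has probability at least $(4|F|)^{-n}$ under $P_i$, so $\mathcal E_n(P_i)\ge(4|F|)^{-2n}$. Some $i$ occurs for infinitely many $n$. ∎

## 5 Supporting Lemmas

Let $T_\alpha$ be the set of finite labeled sequences $S$ with $[S]\cap K_\alpha\ne\emptyset$. Our algorithms access the derivatives only through these sets.

**Lemma 9.** *A sequence $S$ lies in $T_{\alpha+1}$ if and only if, for every $m$, it has $m$ pairwise contradictory extensions in $T_\alpha$. At limit ordinals, $T_\lambda=\bigcap_{\alpha<\lambda}T_\alpha$. For countable $\alpha$, the set $T_\alpha$ is analytic.*

*Proof.* The set $[S]\cap K_\alpha$ is compact and relatively open in $K_\alpha$. It therefore contains a non-isolated point of $K_\alpha$ exactly when it is infinite, which is the stated condition. The limit case follows from compactness.

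Since $[S]$ is open, $S\in T_0$ exactly when some $h(\theta,\cdot)$ is consistent with $S$. So $T_0$ is a projection of a Borel set. Analytic sets are closed under products, projections, and countable intersections, which gives the last claim by induction. ∎

**Lemma 10.** *If $\mathcal H$ has an infinite Littlestone tree, then $\mathrm{ht}(\mathcal H)=\infty$. Otherwise the height is a countable ordinal, and every $g\in K_0$ is Borel.*

*Proof.* Suppose there is an infinite tree. If all its finite paths lie in $T_\alpha$, then each has arbitrarily many pairwise contradictory extensions in $T_\alpha$. By Lemma 9 and induction, they lie in every $T_\alpha$. Hence no $K_\alpha$ is empty.

Suppose there is none. On finite shattered trees, write $t'\prec t$ when $t'$ extends $t$ by one level. This relation is analytic and well-founded, so its rank is countable (Kechris, 1995, Theorem 31.1). Bousquet et al. (2021) use the same fact for the ordinal Littlestone dimension.

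If every maximal path of $t$ lies in $T_\alpha$, then $t$ has rank at least $\alpha$. Indeed, a path in $T_{\alpha+1}$ is consistent with two members of $K_\alpha$, and can be split at a point where they differ. This proves the successor step, and the limit step is immediate. Taking $t$ to be the empty tree shows that the height is countable.

Finally, each $g\in K_0$ is isolated in some $K_\alpha$, say $[S]\cap K_\alpha=\{g\}$. Then $g(x)=y$ exactly when $(S,(x,y))\in T_\alpha$. Both level sets of $g$ are analytic, so they are Borel by Suslin's theorem. ∎

The same argument bounds the height by one plus the Littlestone dimension, when that is finite.

For the rest of this section, suppose $\mathcal H$ has no infinite Littlestone tree, and fix $P$ with marginal $\mu$. With independent uniform signs $\sigma_i$, set
$$\Delta_n=\sup_{h\in\mathcal H}|\hat{\mathrm{er}}_n(h)-\mathrm{er}_P(h)|,\qquad \hat R_n=\mathbf E_\sigma\sup_{h\in\mathcal H}\Big|\frac1n\sum_{i=1}^n\sigma_i\mathbb 1[h(X_i)\ne Y_i]\Big|.$$

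**Lemma 11.** *We have $\mathbf E\Delta_n\le2\mathbf E\hat R_n\to0$. Moreover, $\mathrm{er}_P$ is continuous on $K_0$, so $\Delta_n$ is unchanged if its supremum is taken over $K_0$.*

*Proof.* A class with no infinite VCL tree is Glivenko–Cantelli for every marginal (Hanneke and Moran, 2026, Section 5). Hence $\frac1n\mathbf E\ln|\mathcal H(X_{\le n})|\to0$ (Vapnik and Chervonenkis, 1971). Symmetrization and the maximal inequality for finite classes give the first claim. They also give $\mathbf E\Delta_n'\to0$, where
$$\Delta_n'=\sup_{h,h'\in\mathcal H}|\hat\mu_n(h\ne h')-\mu(h\ne h')|$$
and $\hat\mu_n$ is the empirical marginal.

Fix $\epsilon>0$, and let $F$ be the set of points in some sample with $\Delta'_n\le\epsilon$. Members of $\mathcal H$ that agree on $F$ then disagree on mass at most $\epsilon$.

Now let $g,g'\in K_0$ agree on $F$. For any sample, there are $h,h'\in\mathcal H$ matching $g,g'$ on $F$ and on the sample. Thus $\hat\mu_n(g\ne g')\le\epsilon+\Delta_n'$. Taking expectations and letting $n\to\infty$ gives $\mu(g\ne g')\le\epsilon$, which proves continuity. ∎

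Write $\mathrm{opt}=\inf_{\mathcal H}\mathrm{er}_P=\min_{K_0}\mathrm{er}_P$. The next lemma supplies the gap.

**Lemma 12.** *There is a largest ordinal $\alpha_P$ for which $O=\{g\in K_{\alpha_P}:\mathrm{er}_P(g)=\mathrm{opt}\}$ is nonempty. The set $O$ is finite, and there is $\gamma_P\in(0,1]$ such that:*

- *every $g\in K_{\alpha_P}\setminus O$ has $\mathrm{er}_P(g)\ge\mathrm{opt}+\gamma_P$;*
- *for $g,g'\in O$, the mass $\mu(g\ne g')$ is either $0$ or at least $\gamma_P$.*

*Proof.* The sets $\{g\in K_\alpha:\mathrm{er}_P(g)=\mathrm{opt}\}$ are compact and decreasing. They start nonempty and end empty, and by compactness they cannot first become empty at a limit ordinal. This defines $\alpha_P$.

By maximality, every member of $O$ is isolated in $K_{\alpha_P}$. Thus $O$ is compact and discrete, hence finite. Also $K_{\alpha_P}\setminus O$ is compact, and the continuous function $\mathrm{er}_P-\mathrm{opt}$ is positive on it. Both properties therefore hold for small enough $\gamma_P$. ∎

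## 6 Exponential Rates Require Long Lists

All distributions in this section have a fixed marginal and constant label noise. Let $W\subseteq\mathcal X$ be countable, and let $\mu$ be a distribution on $W$ that charges every point. Let $Z$ be the closure of $\mathcal H|_W$ in $\{0,1\}^W$. It is compact, with metric $\rho(g,g')=\mu(g\ne g')$.

For $g\in Z$, let $P_g$ draw $X\sim\mu$ and set $Y=g(X)$ with probability $3/4$. Then $\inf_{\mathcal H}\mathrm{er}_{P_g}=1/4$, and any classifier $h$ has excess error $\frac12\mu(h\ne g)$.

The plan is as follows. An exponential rate at $P_g$ forces the learner to keep listing an approximation of $g$ throughout a ball around $g$. If the height exceeds $k$, then $k+1$ of these balls share a point, however small their radii are.

**Lemma 13.** *Let $g\in Z$, and let $g_0,\dots,g_k\in Z$ be distinct. Suppose a shortlist learner has $\mathcal E_n(P_{g_i})=O(e^{-c_in})$, where $\rho(g_i,g)<c_i/2$ for every $i$. Then $P_g^n(|\Lambda_n|\ge k+1)\to1$.*

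*Proof.* Choose a finite $F\subseteq W$ on which the $g_i$ are distinct. Let $A_i$ be the event that no entry of $\Lambda_n$ agrees with $g_i$ on $F$. On $A_i$, every entry has excess error at least $\frac12\min_{x\in F}\mu(x)$ under $P_{g_i}$. Hence $P_{g_i}^n(A_i)=O(e^{-c_in})$.

The likelihood ratio $dP_g/dP_{g_i}$ has second moment $1+\frac43\rho(g_i,g)$ under $P_{g_i}$. By Cauchy–Schwarz,
$$P_g^n(A_i)\le e^{n\rho(g_i,g)}\sqrt{P_{g_i}^n(A_i)}\longrightarrow0.$$
If none of the $A_i$ occurs, the list has $k+1$ distinct entries. ∎

**Lemma 14.** *If $\mathrm{ht}(\mathcal H)>k$, then $W$ can be chosen so that, for any positive radii $(r_g)_{g\in Z}$, there are distinct $g_0,\dots,g_k\in Z$ with $\rho(g_i,g_0)<r_{g_i}$ for every $i$.*

*Proof.* The empty sequence lies in $T_k$. By Lemma 9, this is witnessed by countably many sequences in $T_{k-1}$. Each of those is witnessed by countably many in $T_{k-2}$, and so on down to $T_0$. Let $W$ consist of all points in these sequences. The same recursion, applied to $\mathcal H|_W$, shows that the $k$th derivative $Z_k$ of $Z$ is nonempty.

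Pick $g_k\in Z_k$. Suppose $g_k,\dots,g_i$ have been chosen, with $i\ge1$, so that $g_i\in Z_i$ lies in the open set
$$U=\bigcap_{j\ge i}\{g:\rho(g_j,g)<r_{g_j}\}.$$
Since $g_i$ is not isolated in $Z_{i-1}$, the set $U\cap Z_{i-1}$ is infinite. Choose $g_{i-1}$ in it, different from the earlier choices. ∎

*Proof that (c) and (d) each imply (a) in Theorem 1.* Suppose $\mathrm{ht}(\mathcal H)>k$, and take $W$ from Lemma 14.

Under (c), each $g\in Z$ has an exponent $c_g>0$. Apply Lemma 14 with $r_g=c_g/2$. By Lemma 13, the list has more than $k$ entries with probability tending to $1$ under $P_{g_0}$, a contradiction.

Under (d), continuity of measure gives each $g$ a $c_g>0$ such that the seeds with learning curve $O(e^{-c_gn})$ at $P_g$ have probability greater than $1/(k+1)$. Choose $g_0,\dots,g_k$ as before. Some seed belongs to two of the corresponding sets. Lemma 13 then forces its list, which has length one, to have two entries. ∎

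*Proof of the converse in Theorem 3.* Let $W$ be the set of points of an infinite Littlestone tree. By compactness, each branch is followed by some member of $Z$, so $|Z|=2^{\aleph_0}$.

Suppose that every $g\in Z$ has an integer $M$ with $\mathcal E_n(P_g)=O(e^{-n/M})$ and $\limsup_n\mathbf E|\Lambda_n|\le M$ under $P_g$. One value of $M$ serves infinitely many $g$. By compactness, $M+1$ of these have pairwise distances below $1/(2M)$. Under any one of them, Lemma 13 gives $\liminf_n\mathbf E|\Lambda_n|\ge M+1$, a contradiction. ∎

## 7 Exponential Rate Upper Bound

Suppose $\mathcal H$ has no infinite Littlestone tree. We first run ERM on each derivative, and then decide which of the results to list.

### 7.1 One Learner for Each Derivative

For $\alpha<\mathrm{ht}(\mathcal H)$, consider the relabelings of $X_1,\dots,X_n$ that lie in $T_\alpha$. Let $\hat S_\alpha$ be one with the fewest disagreements with $Y_1,\dots,Y_n$, breaking ties lexicographically. Define
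$$\hat g_\alpha(x)=\mathbb 1\big[(\hat S_\alpha,(x,1))\in T_\alpha\big].$$
This is universally measurable by Lemma 9. It is the pointwise maximum of the members of $K_\alpha$ consistent with $\hat S_\alpha$.

**Lemma 15.** *For every $P$, with probability $1-O(e^{-\gamma_P^2n/50})$, we have $\Delta_n\le\gamma_P/8$ and $\mathrm{er}_P(\hat g_{\alpha_P})=\mathrm{opt}$.*

*Proof.* Write $\gamma=\gamma_P$. For large $n$, Lemma 11 gives $\mathbf E\Delta_n\le\gamma/40$. McDiarmid's inequality then gives $\mathbf P(\Delta_n>\gamma/8)\le e^{-\gamma^2n/50}$. Also, except with probability $|O|^2e^{-\gamma n}$, the sample distinguishes any two members of $O$ that are not equal almost everywhere.

Suppose both good events occur. Any $g\in K_{\alpha_P}$ consistent with $\hat S_{\alpha_P}$ minimizes the empirical error over $K_{\alpha_P}$. Hence $\mathrm{er}_P(g)\le\mathrm{opt}+\gamma/4$, and Lemma 12 gives $g\in O$. These finitely many functions agree on the sample, so they agree almost everywhere. Their maximum therefore has error $\mathrm{opt}$. ∎

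*Completion of the proof of Theorem 1.* Under (a), Lemma 10 excludes an infinite Littlestone tree. The algorithms $\hat g_\alpha$, $\alpha<\mathrm{ht}(\mathcal H)$, then give (b) by Lemma 15. Listing the outputs of the algorithms in (b) gives (c), and choosing one uniformly at random gives (d). ∎

*Proof of Corollary 4.* Theorem 1 covers finite heights and excludes finite families in the other cases. If the height is a countable ordinal, the $\hat g_\alpha$ form a countable family that suffices.

If the height is $\infty$, take $Z$ of cardinality $2^{\aleph_0}$ as in Section 6. For one algorithm and one integer $M$, the functions $g$ with $\mathcal E_n(P_g)=O(e^{-n/M})$ are $1/(2M)$-separated by Lemma 13, so there are finitely many. Each algorithm thus handles only countably many $P_g$, and $2^{\aleph_0}$ algorithms are necessary. That many suffice: take, for each Borel classifier, the algorithm that always returns it. ∎

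### 7.2 Proof of Theorem 3: The Doubling Rule

The best error in $K_\alpha$ equals $\mathrm{opt}$ up to $\alpha_P$ and then jumps by at least $\gamma_P$. On the sample, earlier jumps may appear. With exponential confidence they are small compared with the true one, but the learner does not know what counts as small. It therefore keeps every jump that more than doubles the empirical excess, and there can be only a few of these.

Replacing $\psi(n)$ by $\max\{\psi(n),\ln n\}$, assume $\psi(n)\ge\ln n$.

> **Algorithm**
>
> 1. Set $\hat d_\alpha=\min_{K_\alpha}\hat{\mathrm{er}}_n-\min_{K_0}\hat{\mathrm{er}}_n$, with $\hat d_\alpha=+\infty$ if $K_\alpha=\emptyset$.
> 2. Set $\tau_n=4\hat R_n+5\sqrt{\psi(n)/n}+2^{1-L(n)}$.
> 3. Let $J=\{\alpha<\mathrm{ht}(\mathcal H):\hat d_{\alpha+1}>\max(2\hat d_\alpha,\tau_n)\}$.
> 4. Return $(\hat g_\alpha:\alpha\in J)$ in increasing order of $\alpha$.

Each step is determined by membership in the countably many analytic sets $T_\alpha$, so the learner is universally measurable.

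*Proof of Theorem 3.* **Length.** The set $J$ contains the index of the last nonempty derivative, so it is nonempty. Suppose $\alpha_1<\dots<\alpha_r$ are its first $r\ge2$ elements, and put $v=\hat d_{\alpha_1+1}$. Since $\hat d_{\alpha_{i+1}}\ge\hat d_{\alpha_i+1}>2\hat d_{\alpha_i}$, we have $1\ge\hat d_{\alpha_r}\ge2^{r-2}v$. Thus
$$r\le2+\log_2(1/v).\tag{1}$$
As $v>\tau_n\ge2^{1-L(n)}$, this gives $|J|\le L(n)$. As $v$ is a positive multiple of $1/n$, it also gives $|J|\le2+\log_2n$.

**Exponential rate.** Write $\gamma=\gamma_P$. For large $n$ we have $\mathbf E\tau_n\le\gamma/10$, and McDiarmid's inequality for $\hat R_n$ gives $\mathbf P(\tau_n>\gamma/2)\le e^{-\gamma^2n/50}$.

Let $E$ be the event that $\tau_n\le\gamma/2$ and the conclusions of Lemma 15 hold. Since $K_{\alpha_P+1}\subseteq K_{\alpha_P}\setminus O$, on $E$ we have
$$\hat d_{\alpha_P}\le2\Delta_n\le\gamma/4,\qquad\hat d_{\alpha_P+1}\ge\gamma-2\Delta_n\ge3\gamma/4.\tag{2}$$
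Hence $\alpha_P\in J$, and the list contains a classifier of error $\mathrm{opt}$. Since $\mathbf P(E^c)=O(e^{-\gamma^2n/50})$, property 1 follows.

**First entry and expected length.** The variable $2\Delta_n-4\hat R_n$ has nonpositive mean and changes by at most $6/n$ when one example is replaced. So the event $E'=\{2\Delta_n\le\tau_n\}$ has probability at least $1-e^{-\psi(n)}$.

On $E\cap E'$, every $\alpha<\alpha_P$ has $\hat d_{\alpha+1}\le\hat d_{\alpha_P}\le\tau_n$. Therefore $\min J=\alpha_P$, which proves property 3. On the same event, (1) and (2) give $|J|\le3+\log_2(1/\gamma)$. The complement has probability $O(1/n)$ and contributes $O((\log n)/n)$ to $\mathbf E|J|$. This proves property 2. ∎

## 8 Lower Bounds for Classes with Infinite Trees

We adapt the random-branch method of Bousquet et al. (2021) and Hanneke and Moran (2026). One uncertain label per stage no longer suffices, because a list can try both values. Instead, each stage hides a weakly signaled path in a subtree with more leaves than the list has entries.

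*Proof of Theorem 5(a).* We may assume that all nodes of the $d$ trees carry distinct points, different from some fixed $x_0$. To arrange this, rebuild the trees level by level, each time descending in the appropriate original subtree until an unused point appears.

**Construction.** Set $p_1=1/2$. Given $p_t$, choose a large $n_t>n_{t-1}$ (with $n_0=0$), and let $j=j_t$ be the least integer with $2^{dj}\ge16L(n_t)$. Put
$$\delta_t=\frac1{3d}\sqrt{\frac{p_t}{n_t2^j}},\qquad p_{t+1}=\min\Big\{\frac{p_t}2,\frac1{8n_t}\Big\}.$$
Since $2^j\le2(16L(n_t))^{1/d}$, the assumptions on $L$ and $R$ let us take $n_t$ large enough that $2^j\le p_tn_t$ and $\delta_t\ge5R(n_t)$.

Let $\omega$ specify a branch in each tree. Stage $t$ consists of the first $j_t$ levels of the $d$ subtrees that these branches enter after $j_1+\dots+j_{t-1}$ steps. Give each node at relative depth $i\in\{0,\dots,j-1\}$ the mass
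$$w_i=\frac{p_t}{3d}\,2^{-(i+j)/2}.$$
Direct calculation gives
$$d\sum_i2^iw_i\le p_t,\qquad d\sum_i\frac{\delta_t^2}{w_i}\le\frac1{n_t},\qquad\delta_t\le w_i.\tag{3}$$
Put all remaining mass on $x_0$.

At a node on one of the branches, the label equals the branch direction with probability $\frac12(1+\delta_t/w_i)$. All other labels are fair coins. This defines $P_\omega$. By independent shattering, $\inf_{\mathcal H}\mathrm{er}_{P_\omega}$ is the Bayes error. A classifier that departs from a branch direction anywhere in stage $t$ has excess error at least $\delta_t$.

**Analysis.** Fix the directions before stage $t$, and let $n=n_t$. Replace all examples from later stages by one dummy symbol. Let $P_u$ be the resulting distribution when the directions in stage $t$ are $u\in\{0,1\}^{dj}$. Let $Q$ be the same distribution with fair labels throughout stage $t$; it does not depend on $u$.

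Let $A_u$ be the event that no dummy appears and some listed classifier follows $u$ in all $d$ subtrees. A classifier follows exactly one $u$, so $\sum_uQ^n(A_u)\le L(n)$. By (3), the second moment of $dP_u^n/dQ^n$ under $Q^n$ is at most $(1+1/n)^n\le e$. Cauchy–Schwarz and Jensen's inequality give
$$2^{-dj}\sum_uP_u^n(A_u)\le\sqrt{eL(n)2^{-dj}}<\frac12.$$
A dummy appears with probability at most $2n_tp_{t+1}\le1/4$.

Let $\pi_t(\omega)$ be the probability that no listed classifier follows the true directions in stage $t$. We have shown that $\mathbf E\pi_t(\omega)\ge1/4$ for uniformly random $\omega$. By the reverse Fatou lemma, some $\omega$ has $\pi_t(\omega)\ge1/5$ for infinitely many $t$. For these $t$, we get $\mathcal E_{n_t}(P_\omega)\ge\delta_t/5\ge R(n_t)$. ∎

*Proof of Theorem 5(b).* Use the same recursion for $p_t$, now choosing $n_t$ with $R(n_t)\le p_t/32$. Choose increasing integers $N_t\ge2n_t$ with $L(n_t)e^{-N_t/16}\le1/4$.

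Draw a uniformly random branch of the VCL tree. Spread mass $p_t$ uniformly over its node with $N_t$ points, and put the remaining mass on the root. Label all points according to the branch. The resulting distribution is realizable.

With probability at least $3/4$, a sample of size $n_t$ contains no point from a later stage. Condition on such a sample and on the branch above stage $t$. At least $N_t/2$ labels in stage $t$ are unseen, and they are independent fair coins. By Hoeffding's inequality, a given classifier errs on less than a quarter of them with probability at most $e^{-N_t/16}$.

By a union bound, all listed classifiers have error at least $p_t/8$ with overall probability at least $1/2$. The reverse Fatou lemma gives a fixed branch for which this probability is at least $1/4$ infinitely often. For those $t$, we get $\mathcal E_{n_t}\ge p_t/32\ge R(n_t)$. ∎

## 9 Super-Root Rates with Growing Lists

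Here the list is used to guess the labels of an optimal classifier on $m$ points. A correct guess confines the learner to a small neighborhood of that classifier, where the estimation error is smaller. To handle infinite VC dimension, we use the partial concept classes and transductive ERM of Hanneke and Moran (2026).

A partial class $\mathbb G$ consists of functions $\mathcal X\to\{0,1,*\}$. Write $\mathbb G(x_{\le m})$ for its fully binary labelings of $x_{\le m}$, and define its VC dimension from these. We require $x_{\le m}\mapsto\mathbb G(x_{\le m})$ to be universally measurable. We say that $\mathbb G$ *realizes* a classifier $h^\star$ under $P$ if $h^\star(X_{\le m})\in\mathbb G(X_{\le m})$ almost surely for every $m$.

**Lemma 16** (Hanneke and Moran, 2026, Section 9). *Suppose $\mathcal H$ has no infinite VCL tree.*

1. *Some learning algorithm has expected excess error at most $o(n^{-1/2})$ for every $P$.*
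2. *Each $B\in\mathcal X^b$ can be assigned, in a universally measurable way, a partial class $\mathbb G_B$ of VC dimension at most $5b$, with the following property. If $\inf_{\mathcal H}\mathrm{er}_P$ is the Bayes error, there are a Bayes classifier $h^\star$ and an integer $b$ such that $\mathbb G_B$ realizes $h^\star$ with probability at least $0.99$ over $B\sim P_X^b$.*

We also use two standard facts about a finite set system of VC dimension at most $D$, where $D\ge1$ and $C$ is a universal constant.

- Under any distribution, the largest mass of a set missed by $m$ i.i.d. points has expectation at most $CD\ln(em)/m$ (Blumer et al., 1989).
- If the sets $I\subseteq\{1,\dots,N\}$ have size at most $rN$, then $\mathbf E\max_I\frac1N\sum_{i\in I}\sigma_i\le C\sqrt{Dr\ln(e/r)/N}$. This is Dudley's entropy bound combined with the packing bound of Haussler (1995).

**Lemma 17.** *Let $\mathbb G$ have VC dimension at most $D$, and let $1\le m\le N$. From $m+2N-1$ examples one can construct a list $\Lambda$ of at most $\max_{x_{\le m}}|\mathbb G(x_{\le m})|$ classifiers such that, whenever $\mathbb G$ realizes $h^\star$ under $P$,*
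$$\mathbf E\min_{h\in\Lambda}\mathrm{er}_P(h)-\mathrm{er}_P(h^\star)\le\frac{C'D\ln(em)}{\sqrt{mN}},$$
*where $C'$ is universal.*

*Proof.* Split the data into $m$ instances $U$, labeled examples $(X_i,Y_i)_{i\le N}$, and instances $X'_1,\dots,X'_{N-1}$. Denote the test point by $X'_N$, and the unused labels by $Y'_i$.

For each $p\in\mathbb G(U)$, define a classifier $\hat h_p$ as follows. Among the labelings in $\mathbb G(U,X_{\le N},X'_{\le N})$ that extend $p$, choose one with the fewest errors on the labeled examples. Predict its label at $X'_N$, or $0$ if there is no such labeling. Break ties lexicographically after sorting the points by a Borel linear order, so that the choice does not depend on the order of the $X'_i$.

Take $p=h^\star(U)$. Let $V$ be its set of extensions, which almost surely contains the labeling by $h^\star$, and let $\hat g\in V$ be the chosen one. Put
$$\ell_i(g)=\mathbb 1[g(X_i)\ne Y_i]-\mathbb 1[h^\star(X_i)\ne Y_i],$$
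and define $\ell'_i$ likewise. Exchangeability and $\sum_i\ell_i(\hat g)\le0$ give
$$\mathbf E\,\mathrm{er}_P(\hat h_p)-\mathrm{er}_P(h^\star)=\mathbf E\frac1N\sum_i\ell'_i(\hat g)\le\mathbf E\max_{g\in V}\frac1N\sum_i\big(\ell'_i(g)-\ell_i(g)\big).$$
Swapping $(X_i,Y_i)$ with $(X'_i,Y'_i)$ leaves $V$ unchanged as a set of functions on the points. By symmetrization, the right side is at most
$$2\,\mathbf E\max_{g\in V}\frac1N\sum_i\sigma_i\mathbb 1[g(X_i)\ne h^\star(X_i)]\le2C\,\mathbf E\sqrt{\frac{Dr\ln(e/r)}N},$$
where $r$ is the largest fraction of $X_{\le N}$ on which a member of $V$ differs from $h^\star$.

Condition on the multiset of all $m+2N\le3N$ instances. Then $U$ is a uniform sample without replacement, and it misses the disagreement set of $h^\star$ with every member of $V$. Such a sample can be coupled to contain a sample of size $m$ drawn with replacement. Hence $\mathbf Er\le3CD\ln(em)/m$. Since $\sqrt{r\ln(e/r)}$ is concave and increasing on $[0,1]$, Jensen's inequality completes the proof. ∎

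*Proof of Theorem 5(d).* Suppose $|\mathcal H(x_{\le m})|\le Am^d$ for all $m\ge1$, so the VC dimension is finite. If $L(n)<A$, use ERM, which has rate $O(n^{-1/2})$. Otherwise apply Lemma 17 with $\mathbb G=\mathcal H$, $N=\lfloor n/3\rfloor$, and $m=\lfloor(L(n)/A)^{1/d}\rfloor$, which is at most $N$ for large $n$. The resulting bound holds for every $h^\star\in\mathcal H$. ∎

*Proof of Theorem 5(c).* It suffices to consider large $n$. Write $L=L(n)$ and $q=\lceil\ln L\rceil$. Fix $L_0$ such that $2+q^2\sqrt L\le L$ whenever $L\ge L_0$.

Split the sample into thirds. Always list the output of the algorithm in Lemma 16(1), trained on the first third. If $L\ge L_0$, add the following.

- List the output of a universally Bayes-consistent algorithm (Hanneke et al., 2021), also trained on the first third.
- For each $b\le q$ with $m_b=\lfloor L^{1/(10b)}\rfloor-1\ge1$, take $q$ disjoint batches $B$ of size $b$ from the second third. For each batch, add the list of Lemma 17 for $\mathbb G_B$, computed on the last third with $m=m_b$ and $N=\lfloor n/9\rfloor$.

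By Sauer's lemma, each batch contributes at most $(m_b+1)^{5b}\le\sqrt L$ entries. So the total length is at most $L$.

For those $n$ at which $L(n)$ lies below any fixed $P$-dependent constant, Lemma 16(1) already gives the claim. We may therefore assume that $L$ is large. If $\inf_{\mathcal H}\mathrm{er}_P$ exceeds the Bayes error, the Bayes-consistent entry makes $\mathcal E_n(P)$ negative for large $n$.

Otherwise, take $h^\star$ and $b$ from Lemma 16(2). Except with probability $100^{-q}$, some batch of size $b$ gives a class that realizes $h^\star$. Condition on the batches. If there is such a batch, apply Lemma 17 to the first one. If there is none, use the first entry of the list, which is independent of the batches. This gives
$$\mathcal E_n(P)\le C_Pn^{-1/2}\big(L^{-1/(20b)}\ln L+100^{-q}\big),$$
which has the required form. ∎

*Proof of Theorem 2.* Lemma 10 shows that the four cases are exhaustive and disjoint. The first follows from Theorem 1 and Proposition 8, and the second from Theorem 1 and property 3 of Theorem 3. The third follows from Lemma 16(1) and Theorem 5(a) with $d=1$ and $L=k$. The fourth is Theorem 5(b). ∎

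## 10 Conclusions and Future Directions

The two little-$o$ rates of universal agnostic learning have different causes. The rate $e^{-o(n)}$ reflects the need to choose among the Cantor–Bendixson derivatives of the class, and one learner for each derivative removes the loss. The rate $o(n^{-1/2})$ cannot be improved even by countably many algorithms. To see this, list the first $L(n)$ of them, with $L(n)\to\infty$ slowly, and apply Theorem 5(a).

Theorem 5 shows that the gain from growing lists is polynomial in their length for every super-root class, but it does not identify the best exponent for every such class. It also leaves a logarithmic factor for halfspaces. A combinatorial characterization of that exponent remains open.
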